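\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\MNE}{\mathsf{MNE}}
\newcommand{\TOPUP}{\textsf{TOP-UP}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\ca}{\mathsf{ca}}
\newcommand{\pca}{\mathsf{pca}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{c_{\min}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\problem}[3]{\par\noindent\begin{minipage}{\linewidth}
\medskip\hrule height 1pt\smallskip\textsf{#1}\smallskip\hrule
\begin{description}\item[(in)] #2 \item[(out)] #3\end{description}
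\hrule\medskip\end{minipage}\par}

\title{Hardness of Mixed Nash Equilibria in Contribution Games\\
with One Resource and Contention-Tolerant Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource contribution game, the players choose which of their resources to put in a common, and each of them wants the common to cover his goal. We consider games with a single type of resource, where every player owns one unit and has his own cost for giving it up. When the players tolerate contention, these are threshold public good games with individual thresholds. They may have no pure Nash equilibrium.

We study the problem of finding an approximate mixed equilibrium. We prove that it is \PPAD-complete for contention-tolerant players, when the costs and the accuracy are written in binary. The games have no network and no payoff tables: a player is described by a threshold and a cost. With contention-averse players, the same games are known to be solvable in polynomial time.

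Our hard instances use exponentially small costs and accuracy. We then prove that if every player owns one indivisible bundle instead of one unit, the problem is \PPAD-complete even when all numbers are written in unary and the accuracy is inverse polynomial.
\end{abstract}

\section{Introduction}

People often rely on a stock that nobody is obliged to supply. Everyone would like the stock to be large enough for his own purpose, and would prefer the others to provide it. To anticipate how much will be supplied, one looks for a Nash equilibrium.

Troquard's \emph{resource contribution games} (RCGs)~\cite{Troquard} model such situations. He distinguishes \emph{contention-tolerant} players, who only ask that the common covers their own goal, from \emph{contention-averse} players, who also mind competing claims. When endowments consist of atomic resources, he shows that public contention-aversity guarantees a pure equilibrium, which can be found in polynomial time, whereas contention-tolerance does not guarantee one. This paper asks whether equilibria of tolerant players can still be computed once they are allowed to randomize.

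\paragraph{One resource, one unit each.}
We concentrate on the RCGs in which there is one type of resource and each player owns one unit of it. Player~$i$ pays a cost $c_i<1$ if he contributes. If he is contention-tolerant, he receives a benefit of~$1$ whenever at least $t_i$ units are contributed in total. We call them \emph{unit games}. With a common threshold and a common cost, this is the discrete public good game without refunds of Palfrey and Rosenthal~\cite{PR}.

\begin{example}\label{ex:cords}
Ada and Ben each own an extension cord, and can leave it in the shared garden shed. Ada needs to find one cord there to mow her lawn. Ben's lawn is further away, and he needs two. If the shed is empty, Ada brings her cord. Ben then adds his, Ada takes hers back, and Ben has no reason to leave his. No pure profile is stable.
\end{example}

\paragraph{The need for mixed strategies.}
A mixed equilibrium always exists, and in unit games its conditions are simple. Player~$i$ compares $c_i$ with the probability that exactly $t_i-1$ other players contribute. Our main result is that solving these conditions approximately is \PPAD-complete, when the costs and the accuracy are written in binary (Theorem~\ref{thm:unit}).

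Earlier \PPAD-hardness results for public goods place the players on a directed network, which provides the wires of a circuit~\cite{PP,DH}. Those for anonymous games give the players payoff tables, in which the gates can be programmed~\cite{CDO,Liu}. A unit game offers neither. All players look at the same count, each reacts to a single value of it, and all react in the same direction. Moreover, the easy equilibria are hard to avoid: whenever $t$ players have threshold $t$ and nobody has threshold $t+1$, there is a pure one.

Our reduction deals with this in two stages. Four special players rule out the easy equilibria and force a large crowd to randomize. Against this crowd, the logarithms of the remaining players' probabilities obey equations on order statistics, and we show that such equations can encode a circuit.

\paragraph{Outline.}
Section~\ref{sec:prelim} presents the games. Section~\ref{sec:mixed} defines the search problem and settles the easy facts, including the contention-averse case of unit games. Section~\ref{sec:unit} proves the main result. In Section~\ref{sec:bundle}, each contention-tolerant player owns one bundle of the resource, and we prove hardness with polynomially bounded numbers and inverse polynomial accuracy. Section~\ref{sec:conclusions} discusses related work and open problems.

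\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $a=b\pm e$ for $|a-b|\le e$. We let $a^+=\max(a,0)$ and $\clip(a)=a^+-(a-1)^+$, which is the point of $[0,1]$ closest to~$a$. The indicator of an event $E$ is $[E]$.

We use the following standard facts without further mention. Let $S$ count the occurrences among independent events whose probabilities sum to~$\mu$. Then
\[
1-e^{-\mu}\le\Pr[S\ge1],\qquad \Pr[S\ge k]\le\mu^k,\qquad \Pr[S=1]\ge\mu\Pr[S=0]\enspace.
\]
The law of $S$ is log-concave, and its support is an interval.

\subsection{Contribution games with one resource}

\begin{definition}
A \emph{one-bundle game} has a finite set of players. Player~$i$ has a bundle size $w_i\ge1$ and a goal $t_i\ge1$, both integers, and a rational cost $c_i\in(0,1)$. It is a \emph{unit game} when $w_i=1$ for all~$i$.
\end{definition}

In a profile, every player either contributes his whole bundle or contributes nothing. Let $S$ be the total amount contributed. The following notions are those of~\cite{Troquard}, specialized to one resource. Player~$i$ is \emph{potentially satisfied} when $S\ge t_i$. The profile is \emph{contentious} when the goals of the potentially satisfied players sum to more than~$S$.

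With contention-tolerant preferences ($\ct$), a profile is \emph{good} for a player when he is potentially satisfied. With public ($\ca$) or private ($\pca$) contention-averse preferences, it must in addition not be contentious. The two kinds of aversity coincide here, because all goals are about the same resource.

\subsection{Utilities and mixed profiles}

The utility of player~$i$ is
\[
[\text{the profile is good for } i]-c_i\cdot[i \text{ contributes}]\enspace.
\]
For any costs in $(0,1)$, this represents the single-minded parsimonious preferences of~\cite{Troquard}, so the costs have no effect on the pure equilibria. Up to an affine transformation, the utility suggested in the conclusions of~\cite{Troquard} is the case $c_i=1/2$. Our hardness results use costs that differ between players.

A \emph{mixed profile} $p$ gives the probability $p_i$ with which player~$i$ contributes, independently of the others. Player~$i$ is \emph{active} if $p_i>0$, and \emph{saturated} if $p_i=1$. We write $S_{-i}$ for the amount contributed by the other players. The \emph{pivot probability} of player~$i$ is
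\[
\pi_i(p)=\Pr[\,t_i-w_i\le S_{-i}<t_i\,]\enspace.
\]
In a unit game it equals $\Pr[S_{-i}=t_i-1]$. A contention-tolerant player gains $\pi_i(p)-c_i$ by contributing. Note that $|\pi_i(p)-\pi_i(p')|\le\sum_j|p_j-p'_j|$.

\section{Mixed Nash equilibria and complexity}\label{sec:mixed}

\begin{definition}
A mixed profile is an \emph{$\eps$-equilibrium} according to $\pref\in\{\ct,\ca,\pca\}$ if every choice made with positive probability has an expected utility within $\eps$ of that of a best response. For $\pref=\ct$, this means that for every player~$i$,
\[
p_i>0\ \Rightarrow\ \pi_i(p)\ge c_i-\eps
\qquad\text{and}\qquad
p_i<1\ \Rightarrow\ \pi_i(p)\le c_i+\eps\enspace.
\]
\end{definition}

\begin{example}
In Example~\ref{ex:cords}, Ada is pivotal when Ben does not contribute, and Ben is pivotal when Ada does. The only $0$-equilibrium according to $\ct$ is $p_{\rm Ada}=c_{\rm Ben}$ and $p_{\rm Ben}=1-c_{\rm Ada}$.
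\end{example}

\problem{FIND MIXED NASH EQUILIBRIUM ($\MNE^\pref$)}
{A one-bundle game and a rational $\eps\in(0,1)$. Bundle sizes and goals are in unary. Costs and $\eps$ are in binary.}
{A rational $\eps$-equilibrium according to $\pref$.}

\begin{remark}\label{rem:regret}
Our results for $\ct$ also hold for the weaker notion that bounds each player's \emph{regret}, that is, what he can gain by deviating. In a game with $n$ players, suppose that all regrets are at most $\eps^2/(4n)$. Move every player with $|\pi_i-c_i|>\eps/2$ to his pure best response. Each probability changes by at most $\eps/(2n)$, so each $\pi_i$ changes by at most $\eps/2$. The result is an $\eps$-equilibrium.
\end{remark}

\begin{proposition}\label{prop:member}
The problem $\MNE^\ct$ is in \PPAD.
\end{proposition}
\begin{proof}
The map $p\mapsto(\clip(p_i+\pi_i(p)-c_i))_i$ sends $[0,1]^n$ to itself. It is $(n+1)$-Lipschitz in the maximum norm, and dynamic programming computes it in polynomial time. Finding a point that such a map moves by at most $\delta$ is in \PPAD~\cite{EY}. At that point all regrets are at most~$\delta$, and Remark~\ref{rem:regret} applies.
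\end{proof}

Contention-averse players do not need to randomize in unit games.

\begin{proposition}[from~\cite{Troquard}]\label{prop:averse}
In unit games, $\MNE^\ca$ and $\MNE^\pca$ can be solved in polynomial time.
\end{proposition}
\begin{proof}
By \cite[Theorem~5]{Troquard}, every RCG whose endowments are bags of atomic resources has a pure Nash equilibrium according to $\ca$, and one can be found in polynomial time. Unit games are such RCGs, and $\ca$ and $\pca$ coincide on them.
\end{proof}

From now on, all players are contention-tolerant.

\section{Games with endowments of one unit}\label{sec:unit}

\subsection{An auxiliary problem}

We first study a system in which each participant tops up the sum of the lowest values of the others to a target. For $u\in\mathbb R_{\ge0}^n$, let $B_i(r)$ be the sum of the $r$ smallest numbers among the $u_j$ with $j\ne i$. We call $u_i$ the \emph{height} of participant~$i$.

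\problem{TOP-UP}
{Participants $1,\dots,n$, each with an integer \emph{index} $0\le r_i\le n-1$ and an integer \emph{target} $b_i$, in unary. Every pair $(r_i,b_i)$ occurs at least twice.}
{A rational vector $u\ge0$ such that participants with the same pair have the same height, and $u_i=(b_i-B_i(r_i))^+\pm1$ for all~$i$.}

We reduce from \textsf{Pure-Circuit}. An instance has nodes $1,\dots,q$, each of which is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to two kinds of gates.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.
\end{itemize}
Finding a solution is \PPAD-complete~\cite{DFHM}.

\begin{lemma}\label{lem:topup}
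The problem \TOPUP{} is \PPAD-hard.
\end{lemma}
\begin{proof}
The idea is to store the values of the nodes in the gaps between the heights of some groups of participants. The sizes of the groups make their order recognizable. Five layers of further participants evaluate the gates, and the groups respond to the last layer.

\step{The circuit.}
We give each node $j$ an integer affine function $\ell_j$ on $\mathbb R^q$. The output of a NOR gate with inputs $a,b$ gets $2-3x_a-3x_b$. The outputs of a PURIFY gate with input $a$ get $6x_a-1$ and $6x_a-4$. Let $F_j=\clip(\ell_j(x))-x_j$. It suffices to find $x$ with
\begin{equation}\label{eq:fix}
|F_j|\le 0.1\quad\text{for all } j\enspace.
\end{equation}
Indeed, such an $x$ lies in $[-0.1,1.1]^q$. Read $x_j\le0.1$ as $0$, read $x_j\ge0.9$ as $1$, and read anything else as $\bot$. The conditions on Boolean inputs follow by substitution. In a PURIFY gate, the first output is $1$ if $x_a\ge1/2$, and the second is $0$ if $x_a\le1/2$.

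\step{The variables.}
There are groups $V_1,\dots,V_q$ of \emph{variable} participants, with $|V_j|=q^2+j$. The members of a group share an index and a target, which we fix at the end. Let $M_j=|V_1|+\dots+|V_j|$ and $M=M_q$. The only set of groups of total size $M_j$ is $\{V_1,\dots,V_j\}$. Indeed, fewer than $j$ groups have fewer than $jq^2$ members, and any other set of at least $j$ groups has more than $M_j$.

All other participants are \emph{auxiliary}, and are arranged in layers $0,\dots,5$. Let $Q\ge20$ be an integer, fixed below. Layer~$0$ has $M$ participants with index $0$ and target $4qQ$. In a solution, they have a common height $R=4qQ\pm1$.

Let $y_j$ be the minimum of $R$ and the height of $V_j$, divided by~$Q$. Let $z_1\le\dots\le z_M$ list the $y_j$ with multiplicities $|V_j|$, and let $z_0=0$. We define
\[
\varphi_r=z_1+\dots+z_r,\qquad g_j=z_{M_{j-1}+1}-z_{M_{j-1}},\qquad x_j=g_j-1\enspace.
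\]
Each $x_j$ is an integer affine combination of $\varphi_1,\dots,\varphi_M$. With $\max\emptyset=0$, we have
\begin{equation}\label{eq:gap}
g_j=\Bigl(\min_{l\ge j}y_l-\max_{l<j}y_l\Bigr)^+\enspace.
\end{equation}
This is clear when the right side is positive. Conversely, if $g_j>0$, the lowest $M_{j-1}$ entries of the list form a union of groups, and these must be $V_1,\dots,V_{j-1}$.

\step{Stacking the layers.}
Let $n_t$ count the variable participants together with those of layers $0,\dots,t$. Let $Z_t$ be one plus the largest target in layer~$t$. Every participant of layer $t+1$ will obey two rules:
\begin{itemize}
\item his index is at most the number of auxiliary participants in layers $0,\dots,t$;
\item his target $b$ is at least $(n_t+1)Z_t+1$.
\end{itemize}
All heights in layers $0,\dots,t$ are at most $Z_t$, so the sum he reads is at most $n_tZ_t$. His height $u$ therefore satisfies
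\begin{equation}\label{eq:stack}
Z_t\le b-n_tZ_t-1\le u\le b+1\le Z_{t+1}\enspace.
\end{equation}
Thus the layers lie one above the other, whatever the heights of the variable participants.

\step{Signals.}
Let $\varphi$ be a quantity that depends on the solution. A \emph{signal} for $\varphi$ in layer~$t$, with integer \emph{gain} $K\ge1$ and \emph{error} $e$, consists of an integer $\beta$ and an index $r$ allowed in layer $t+1$, such that in every solution
\[
|B_i(r)-\beta-K\varphi|+1\le Ke\enspace.
\]
We require this for all participants $i$ of later layers and, when $t\ge1$, for all variable participants. It must hold however the construction is completed within the two rules.

A participant of a later layer with index $r$ and target $b$ then has height $b-\beta-K\varphi\pm Ke$. We say that he \emph{reads} the signal. By changing $\beta$, we can add any integer constant to~$\varphi$.

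For a participant $i$ above layer~$0$ and for $r\le M$, we have $B_i(r)=Q\varphi_r$. So layer~$0$ has signals for $\varphi_1,\dots,\varphi_M$, with gain $Q$ and error $1/Q$.

We describe layer $t+1$ by a list of \emph{cells}, each with an index and a target. Every cell stands for $K'=Q(n_tZ_{t+1}+1)$ identical participants. Let $\Sigma_k$ be the sum of the $k$ smallest heights of cells. For a variable participant $i$, or one in a later layer,
\[
K'\Sigma_k-n_tZ_{t+1}\le B_i(K'k)\le K'\Sigma_k\enspace.
\]
The upper bound is immediate. The lower bound holds because at most $n_t$ of the heights counted belong to earlier or variable participants, and later layers lie above layer $t+1$. Consequently:
\begin{quote}
$(\star)$ If $\Sigma_k=\beta+K\varphi\pm Ke$ for an integer $\beta$, then the index $K'k$ gives a signal for $\varphi$ with gain $KK'$ and error $e+1/Q$.
\end{quote}

\step{Linear combinations, in two layers.}
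Suppose we have signals for $\chi_1,\dots,\chi_k$ with gains $K_1,\dots,K_k$ and error~$e$. Let $\alpha^1,\dots,\alpha^J$ be vectors of $k$ positive integers, and let $C$ be the sum of all their entries. Let $K$ be the least common multiple of the gains.

Build a layer of $J$ blocks. For each $a$, block $j$ has $\alpha^j_aK/K_a$ cells that read $\chi_a$, with target $j((n_t+1)Z_t+2)$. By~\eqref{eq:stack}, the blocks lie one above the other. The heights of the cells of block $j$ sum to a known integer minus $K\,\alpha^j\cdot\chi$, up to an error of $Ke\sum_a\alpha^j_a$. By $(\star)$, we obtain signals with error $Ce+1/Q$ for
\[
-(\alpha^1+\dots+\alpha^j)\cdot\chi\qquad(1\le j\le J)\enspace.
\]

A first layer of this kind gives a signal for $\chi_0=-(\chi_1+\dots+\chi_k)$. Since $\chi_0+\dots+\chi_k=0$, every integer combination of $\chi_1,\dots,\chi_k$ is a combination of $\chi_0,\dots,\chi_k$ with positive integer coefficients. Given integer combinations $\psi_1,\dots,\psi_J$, let $\psi_0=0$ and build a second layer with $\alpha^j\cdot\chi=\psi_{j-1}-\psi_j$. It has signals for $\psi_1,\dots,\psi_J$, with a common gain.

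\step{Positive parts, in one layer.}
Suppose we have signals $(\beta_j,r_j)$ for $\psi_1,\dots,\psi_J$ with gain $K$ and error~$e$. Let $\kappa_j=j\,(2\max_l|\beta_l|+(n_t+1)Z_t+2)$. Block $j$ has two cells. One has index $0$ and target $\kappa_j$, hence height $\kappa_j\pm1$. The other has index $r_j$ and target $\kappa_j+\beta_j$, hence height $\kappa_j-K\psi_j\pm Ke$.

Again the blocks lie one above the other. As $Ke\ge1$, the lower cell of block $j$ has height $\kappa_j-K\psi_j^+\pm Ke$. Applying $(\star)$ to $\Sigma_{2j-1}$ gives signals with error $2Je+1/Q$ for
\[
\tau_j=-\psi_1-\dots-\psi_{j-1}-\psi_j^+\qquad(1\le j\le J)\enspace.
\]

\step{Closing the loop.}
Layers $1$ and $2$ produce signals for the $2q$ quantities $\ell_j(x)$ and $\ell_j(x)-1$. Layer~$3$ produces the corresponding $\tau_1,\dots,\tau_{2q}$. Each $-F_j$ is an integer affine combination of these and of the $\varphi_r$, so layers $4$ and $5$ produce signals for $-F_1,\dots,-F_q$.

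The coefficients used are polynomial in $q$ and independent of~$Q$. So the final error is at most $P(q)/Q$ for a fixed polynomial $P$ with positive integer coefficients. We take $Q=20P(q)$, which makes the error at most $1/20$. All signals of a layer have the same gain, and the numbers describing a layer are polynomial in $Q$ and in those describing the earlier layers. As there are five layers, the instance has polynomial size in unary.

Finally, let $(\beta_j,r_j)$ be the signal for $-F_j$, and give the members of $V_j$ the index $r_j$ and the target $\beta_j$. Every pair now occurs at least twice, and every index is less than the number of participants. The gain $K$ of these signals is at least $QZ_0\ge20R$. A member $i$ of $V_j$ has $\beta_j-B_i(r_j)=KF_j\pm(K/20-1)$. Hence, in every solution,
\begin{equation}\label{eq:push}
F_j>0.1\ \Rightarrow\ y_j=R/Q,\qquad\qquad F_j<-0.1\ \Rightarrow\ y_j\le1/Q\enspace.
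\end{equation}

\step{Decoding.}
We prove~\eqref{eq:fix}. By definition, $1-g_j\le F_j\le2-g_j$. If $F_j<-0.1$, then $g_j>1$, whereas \eqref{eq:gap} and \eqref{eq:push} give $g_j\le y_j\le1/Q$. So $F_j\ge-0.1$, and $g_j\le2.1$, for all~$j$.

Suppose that some $F_j$ exceeds $0.1$, and take the least such~$j$. Then $y_j=R/Q$, which is the largest possible value. For $l>j$, \eqref{eq:gap} gives $g_l=0$, so $F_l\ge1$ and $y_l=R/Q$. For $l<j$ we have $g_l\ge0.9$. By~\eqref{eq:gap}, it follows that $y_1\le\dots\le y_q$. Therefore $R/Q=y_q=g_1+\dots+g_q\le2.1q$. This contradicts $R/Q\ge4q-1$.
\end{proof}

\subsection{The game}

Fix an instance of \TOPUP{} with $n$ participants. We use the constants $\alpha=10^{-6}$, $\theta=10^{-8}$ and $\sigma=10^{-10}$, and the parameters
\[
Y=4+\max_i|b_i|,\qquad X=4Y,\qquad \eta=\frac1{5n+20},
\]
\[
m=\frac{(n+6)(X+1)}{\eta},\qquad N=m+n+6,\qquad T=\frac{2N+36}{\eta}\enspace.
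\]
The unit game $G$ has $2N$ players. The following ones have small goals.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & number & goal & cost\\
\midrule
starter & $1$ & $1$ & $1-\sigma$\\
crowd & $N$ & $2$ & $1/2-\theta$\\
twins & $2$ & $3$ & $\alpha$\\
guard & $1$ & $4$ & $\alpha/10$\\
\bottomrule
\end{tabular}
\end{center}
The others are called \emph{remote}. Each is specified by two integers $(\rho,b)$, and has goal $N-\rho$ and cost $2^{-T\omega}$, where
\[
\omega=m(X-Y)-(\rho+1)X+b>0\enspace.
\]
\begin{itemize}
\item There are two \emph{anchors}, with $(\rho,b)=(0,X)$.
\item There are $m$ \emph{ballast} players, with $(\rho,b)=(-1,Y)$.
\item For each participant $i$ there is one \emph{worker}, with $(\rho,b)=(r_i+3,b_i)$.
\end{itemize}
Exactly $N$ players are outside the crowd. Two players have the same \emph{type} when they have the same goal and the same cost. Every remote player shares his type with another player.

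Let $\cmin$ be the smallest cost, and let $\eps=\sigma\cmin^2/N$. Both $G$ and $\eps$ can be written down in polynomial time.

The roles are as follows. The twins and the guard end up inactive, but they rule out every equilibrium without the starter. The starter forces the others to contribute with a small total probability, most of which falls on the anchors. The anchors and the ballast then fix the scale of the probabilities, and the workers solve the instance.

\subsection{The equilibria of the game}

Players of the same type need not behave alike in general. They do when the others rarely contribute.

\begin{lemma}\label{lem:ties}
Let $p$ be an $\eps$-equilibrium of a unit game, and let players $i$ and $j$ have the same goal $k+1\ge2$ and the same cost $c\ge2\eps$. If $\sum_{l\ne i,j}p_l/(1-p_l)\le1-\lambda$ for some $\lambda>0$, then $|p_i-p_j|\le4\eps/(\lambda c)$.
\end{lemma}
\begin{proof}
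Let $f$ be the law of the number of contributors other than $i$ and $j$. Then $f(s)$ is proportional to the $s$-th elementary symmetric polynomial in the odds $p_l/(1-p_l)$. Hence $f(k)\le(1-\lambda)f(k-1)$.

Suppose $p_i>p_j$, so that $i$ is active and $j$ is not saturated. We have $\pi_i=(1-p_j)f(k)+p_jf(k-1)$, and symmetrically for $\pi_j$. Thus $f(k-1)\ge\pi_i\ge c/2$, and
\[
2\eps\ge\pi_j-\pi_i=(p_i-p_j)\bigl(f(k-1)-f(k)\bigr)\ge(p_i-p_j)\lambda c/2\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:starter}
In every $\eps$-equilibrium of $G$, the starter and some member of the crowd are active. The twins and the guard are inactive, and the probability that somebody other than the starter contributes is at most $2\sigma$.
\end{lemma}
\begin{proof}
If the starter is active, then somebody else contributes with probability at most $\sigma+\eps\le2\sigma$. This also bounds the pivot probabilities of the twins and the guard, who are then inactive. So the second sentence follows as soon as the starter is active.

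\step{Some member of the crowd is active.}
Suppose not. An active player has a positive pivot probability, so his goal is at most the number of active players. The ballast has goal $N+1$ and is thus inactive. This leaves at most $n+6$ active players. The anchors and the workers have goals at least $m+4>n+6$, so they are inactive too.

If the starter is inactive, the same count excludes the guard, and then the twins. If he is active, we have already excluded them. So nobody other than the starter is active. His pivot probability is then~$1$, and he is saturated. But then the members of the crowd have pivot probability~$1$, a contradiction.

\medskip
Fix an active member $v$ of the crowd. We have
\begin{equation}\label{eq:v}
\Pr[S_{-v}=1]\ge1/2-2\theta\enspace.
\end{equation}
Assume for a contradiction that the starter is inactive. Name the twins $a$ and $a'$ so that $p_a\le p_{a'}$.

\step{All players but two rarely contribute.}
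By~\eqref{eq:v}, the twins are not both saturated, so $p_a<1$. Let $f$ be the law of $S_{-a}$. Then $f(2)\le2\alpha$. By~\eqref{eq:v} again, $f(0)+f(1)+f(2)\ge0.49$, so $f(0)$ or $f(1)$ is at least $0.24$. Log-concavity gives $f(k+1)\le f(k)/2$ for all $k\ge2$. Hence $\Pr[S_{-a}\ge2]\le4\alpha$.

Let $z\ne a$ maximize $p_z$. We claim that $p_z\ge0.1$. Otherwise all probabilities are below $0.1$, and those of the players other than $a$ sum to at least $0.39$. These players can then be split into two sets, each of total probability at least $0.14$. This gives $\Pr[S_{-a}\ge2]\ge(1-e^{-0.14})^2>4\alpha$, and the claim follows.

So somebody outside $\{a,z\}$ contributes with probability at most $40\alpha$, and
\[
\mu:=\sum_{j\ne a,z}p_j\le41\alpha\enspace.
\]

\step{The case $z\ne a'$.}
Here $p_a\le p_{a'}\le\mu$, so the probabilities of all players other than $z$ sum to at most $82\alpha$. Player $z$ is active, so he is not the starter. He is not in the crowd, for he would have $\pi_z\le82\alpha$. He is not the guard, for he would have $\pi_z\le(82\alpha)^3<\alpha/10-\eps$. So he is remote. By Lemma~\ref{lem:ties} with $\lambda=1/2$, another player of his type contributes with probability at least $0.1-\sigma>82\alpha$, a contradiction.

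\step{The case $z=a'$.}
Lemma~\ref{lem:ties} with $\lambda=1/2$ gives $p_{a'}-p_a\le\sigma$. The probability that exactly one twin contributes is
\[
\tfrac12-\tfrac12(1-2p_a)(1-2p_{a'})\le\tfrac12+\theta\enspace.
\]
By~\eqref{eq:v}, it is also at least $1/2-2\theta-\mu\ge0.499$. Therefore $p_a,p_{a'}\in[0.4,0.6]$.

Twin $a'$ is active, so $\alpha-\eps\le\pi_{a'}\le0.6\mu+\mu^2$, which gives $\mu\ge1.6\alpha$. The guard $g$ is not saturated, so
\[
\alpha/10+\eps\ge\pi_g\ge0.16\,(\mu-p_g)(1-\mu)\enspace,
\]
which gives $\mu-p_g\le0.7\alpha$. Hence $p_g\ge0.9\alpha$.

Let $y$ be the probability that somebody other than $v$ and the twins contributes. Then $y\ge0.9\alpha$, and
\[
\Pr[S_{-v}=1]\le(\tfrac12+\theta)(1-y)+0.36\,y\le\tfrac12+\theta-0.126\,\alpha<\tfrac12-2\theta\enspace.
\]
This contradicts~\eqref{eq:v}.
\end{proof}

We can now read a solution of the auxiliary problem from any equilibrium.

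\begin{lemma}\label{lem:decode}
From a rational $\eps$-equilibrium of $G$, one can compute a solution of the \TOPUP{} instance in polynomial time.
\end{lemma}
\begin{proof}
Let $s$ be the starter and let $v$ be an active member of the crowd. By Lemma~\ref{lem:starter}, no player other than $s$ is saturated, and $\pi_v=p_s\pm2\sigma$. Hence $p_s=1/2-\theta\pm3\sigma$. In particular $s$ is not saturated, so somebody else contributes with probability at least $\sigma/2$. Thus some player other than $s$ has probability at least $\sigma/(4N)$.

\step{Making the types uniform.}
The odds of $s$ are at most $1-2\theta$, and those of the other players sum to at most $3\sigma$. So Lemma~\ref{lem:ties} applies with $\lambda=\theta$. It shows that the probabilities of two players of the same type differ by at most $\cmin/(25N)$.

Replace each probability by the largest one in its type. Every pivot probability changes by at most $0.08\,\cmin$. We keep the name $p$ for the new profile. All its probabilities are at most $1/2$, the whole crowd is active, and the twins and the guard are still inactive. Every remote player~$i$ satisfies
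\begin{equation}\label{eq:mult}
\pi_i\le2c_i,\qquad\text{and}\qquad \pi_i\ge c_i/2\ \text{ if } p_i>0\enspace.
\end{equation}

\step{Taking logarithms.}
The \emph{depth} of player $j$ is $d_j=-\log_2(p_j)/T\in[0,\infty]$. By the choice of $T$, the starter and at least one other player have depth at most~$\eta$.

For a remote player $i$, let $W_i$ be the sum of the $t_i-1$ smallest depths of the other players. Then $\pi_i$ is a sum of at most $2^{2N}$ terms. Each of them is at most $2^{-TW_i}$, and one is at least $2^{-2N-TW_i}$. So \eqref{eq:mult} implies
\begin{equation}\label{eq:trop}
W_i\ge\omega_i-\eta,\qquad\text{and}\qquad W_i\le\omega_i+\eta\ \text{ if } p_i>0\enspace.
\end{equation}

Let $x<\infty$ be the depth of the crowd. For each of the $N$ players $j$ outside the crowd, define the \emph{height} $h_j=(x-d_j)^+$. Let $\Theta=\sum_j(x-h_j)$, summed over these players. For a remote player $i$, let $H_i$ be the sum of the $\rho_i$ smallest heights other than his own, with $H_i=0$ if $\rho_i\le0$.

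The crowd supplies $N$ depths equal to $x$. So $W_i$ is the sum of the $N-1-\rho_i$ smallest entries in the list formed by the $N-1$ numbers $x-h_j$ with $j\ne i$, and one more~$x$. That is,
\[
W_i=\Theta-(\rho_i+1)x+h_i+H_i\enspace.
\]
Put $\Delta=\Theta-m(X-Y)$ and $\xi=x-X$. Since $h_i>0$ implies $p_i>0$, \eqref{eq:trop} yields
\begin{equation}\label{eq:height}
h_i=\bigl(b_i-H_i-\Delta+(\rho_i+1)\xi\bigr)^+\pm\eta
\end{equation}
for every remote player~$i$. It remains to see that $\Delta$ and $\xi$ are negligible.

\step{Fixing the scale.}
Let $h_A$ and $h_B$ be the heights of the anchors and of the ballast. By~\eqref{eq:height},
\[
h_A=(x-\Delta)^+\pm\eta,\qquad h_B=(Y-\Delta)^+\pm\eta\enspace.
\]
As $h_A\le x$, we get $\Delta\ge-\eta$, and then $h_B\le Y+2\eta$. Separating the ballast from the other terms of $\Theta$ gives
\begin{equation}\label{eq:balance}
\Delta=m\xi+m(Y-h_B)+\Theta',\qquad\text{where } 0\le\Theta'\le(n+6)x\enspace.
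\end{equation}
So $\xi\le\Delta/m+2\eta$. A worker has $\rho_i+1\le n+3\le m$, and therefore $(\rho_i+1)\xi-\Delta\le(2n+7)\eta$. By~\eqref{eq:height}, his height is at most $|b_i|+1\le Y-3$.

Moreover $Nx\ge\Theta\ge3mY-\eta$ and $N\le1.1\,m$, so $x\ge2Y$. It follows that the crowd, the ballast and the workers all have depth at least $Y-1$. The twins and the guard have infinite depth. Some player other than the starter has depth at most $\eta$, and he must be an anchor.

Thus $h_A\ge x-\eta$, which gives $\Delta\le2\eta$. Then $h_B=Y\pm3\eta$ and $\xi\le4\eta$. In particular $x\le X+1$, so $\Theta'\le m\eta$, and \eqref{eq:balance} gives $\xi\ge-5\eta$.

\step{The workers.}
We have shown that $|\Delta|\le2\eta$ and $|\xi|\le5\eta$. For a worker $i$, \eqref{eq:height} becomes
\[
h_i=(b_i-H_i)^+\pm(5n+18)\eta\enspace.
\]
The twins and the guard have height $0$. The starter, the anchors and the ballast have height at least $Y-1$, which is above all workers. Since $\rho_i=r_i+3$, the number $H_i$ is the sum of the $r_i$ smallest heights of the other workers.

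So the heights of the workers satisfy the conditions of \TOPUP{} with error at most $1-2\eta$. It suffices to approximate them within $\eta/n$ by non-negative rationals, using one value for each type.
\end{proof}

\begin{theorem}\label{thm:unit}
In unit games, with costs and accuracy written in binary, the problem $\MNE^\ct$ is \PPAD-complete.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:member}. Hardness follows from Lemmas~\ref{lem:topup} and~\ref{lem:decode}.
\end{proof}

A game with two actions is \emph{anonymous} when each payoff depends only on the player's own action and on the number of opponents who take the second action.

\begin{corollary}\label{cor:anon}
Finding an $\eps$-equilibrium of a two-action anonymous game, with $\eps$ in binary, is \PPAD-hard even under the following restriction. The first action always pays $1/2$, and for every player the payoff of the second action is constant except at one count, where it is larger.
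\end{corollary}
\begin{proof}
Given a unit game, let the second action of player~$i$ pay $(1+[S_{-i}=t_i-1]-c_i)/2$. The $\eps/2$-equilibria of this game are the $\eps$-equilibria of the unit game.
\end{proof}

\section{Games with endowments of one bundle}\label{sec:bundle}

The accuracy in Theorem~\ref{thm:unit} is exponentially small. In two-action anonymous games, a profile with regret at most $\eps$ can be found in time polynomial in the size of the game and quasi-polynomial in $1/\eps$~\cite{DP}. So hardness of unit games at inverse polynomial accuracy would place \PPAD{} in quasi-polynomial time. We show that bundles remove this obstacle.

The first lemma says that, with the help of additional players, a threshold can imitate any bounded integer function of the others' contributions.

\begin{lemma}\label{lem:imitate}
Consider $n$ \emph{light} players with bundle sizes $w_1,\dots,w_n$ of sum $L$, and functions $f_i:\{0,\dots,L\}\to\{-F,\dots,F\}$. Let $L_{-i}$ be the amount contributed by the light players other than~$i$. In time polynomial in $L$ and $F$, one can build in unary a one-bundle game containing these players, and an accuracy $\eps$, such that in every $\eps$-equilibrium each light player $i$ satisfies
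\[
p_i>0\ \Rightarrow\ \mathbb E f_i(L_{-i})\ge-0.1
\qquad\text{and}\qquad
p_i<1\ \Rightarrow\ \mathbb E f_i(L_{-i})\le0.1\enspace.
\]
\end{lemma}
\begin{proof}
Let $\tau_i=3iL$. We first find multiplicities $\nu(o)\in\mathbb N$ and integers $C_i>0$ such that
\begin{equation}\label{eq:window}
\sum_{\tau_i-w_i-s\,\le\,o\,<\,\tau_i-s}\nu(o)=C_i+f_i(s)\qquad(0\le s\le L)\enspace.
\end{equation}
Different players involve disjoint ranges of positive integers~$o$. Let $\nu$ equal $\nu_0=2FL+1$ on $[\tau_i-w_i,\tau_i)$, and let $C_i=w_i\nu_0-f_i(0)$. For $s=0,\dots,L-1$, set
\[
\nu(\tau_i-w_i-s-1)=\nu(\tau_i-s-1)+f_i(s+1)-f_i(s)\enspace.
\]
These values are within $2FL$ of $\nu_0$, and so are positive. Let $\nu$ vanish elsewhere, and put $H=\sum_o\nu(o)\ge2$.

Let $\delta=1/(KH)$, where $K$ is a sufficiently large absolute integer constant. Let $\eps=\delta^2/H$, $\kappa=\delta/(8(H-1))$ and $W=6nL$. The game has the following players.
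\begin{itemize}
\item Light player $i$ has goal $W+\tau_i$ and cost $\kappa C_i$. This cost is below $1$, because $C_i\le2H$.
\item For each $o$, there are $\nu(o)$ \emph{heavy} players with bundle size $W+o$, goal $2W$ and cost $\delta/8$.
\item A \emph{starter} has bundle size $W$, goal $W$ and cost $1/2$.
\item A \emph{patron} has bundle size $W'$, goal $W'+W$ and cost $\delta$, where $W'$ is the sum of all other bundle sizes.
\end{itemize}
Call the heavy players and the starter \emph{large}. The patron is pivotal exactly when some large player contributes. When the patron contributes, nobody else is pivotal. When he does not, the starter is pivotal exactly when no heavy player contributes, and a heavy player is pivotal exactly when a single other large player contributes.

Fix an $\eps$-equilibrium, and let $\lambda$ be the probability that the patron abstains. If $\lambda=0$, all other players are inactive, and so is the patron, which is absurd. So $\lambda>0$, and some large player contributes with probability at most $\delta+\eps\le2\delta$. In particular, no large player is saturated. The starter's condition gives $\lambda(1-2\delta)\le1/2+\eps$, so $\lambda<1$. Therefore some large player contributes with probability $\delta\pm\eps$.

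The starter is inactive. Otherwise $\lambda\ge1/2-\eps$, and the heavy player with the smallest probability would have pivot probability at least $\lambda(1-2\delta)(\delta-\eps)/2>\delta/8+\eps$.

So some heavy player is active. Thus $\delta/8-\eps\le2\delta\lambda$, and $\lambda\ge1/20$. Take two heavy players with $p_i>p_j$, and let $f$ be the law of the number of other heavy contributors. As in Lemma~\ref{lem:ties},
\[
2\eps\ge\pi_j-\pi_i=\lambda(p_i-p_j)\bigl(f(0)-f(1)\bigr)\ge(p_i-p_j)/40\enspace.
\]
The heavy probabilities sum to $\delta(1+O(\delta))$, so each of them is $(\delta/H)(1+O(\delta))$. Here and below the implied constants are absolute. The condition of an active heavy player now gives
\[
\lambda(H-1)\,\delta/H=(\delta/8)(1+O(\delta))\enspace.
\]
Hence, for each heavy player, the probability that he is the only large contributor and that the patron abstains is $\kappa(1+O(\delta))$.

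Light player $i$ is pivotal exactly when this happens for a heavy player whose size $W+o$ satisfies $\tau_i-w_i\le o+L_{-i}<\tau_i$. The left side of~\eqref{eq:window} is at most $H$, so
\[
\pi_i-c_i=\kappa\bigl(\mathbb E f_i(L_{-i})+O(\delta H)\bigr)\enspace.
\]
Since $\eps\le8\delta\kappa$ and $\delta H=1/K$, the lemma follows for $K$ large enough.
\end{proof}

\begin{theorem}\label{thm:bundle}
In one-bundle games, $\MNE^\ct$ is \PPAD-complete even when the numerators and denominators of the costs and of $\eps$ are written in unary.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:member}. It is \PPAD-hard to find a profile with regret at most $1/q$ in a $q\times q$ bimatrix game $(A,B)$ with payoffs in $[0,1]$~\cite{CDT}. We round the payoffs down to multiples of $1/(2q)$. It then suffices to reach regret $1/(2q)$.

Let $D=2q^2+1$. For $1\le j\le q$, take a light \emph{row} player of size $q+j$ and a light \emph{column} player of size $(q+j)D$. Add a row \emph{monitor} of size $D^2$ and a column monitor of size $2D^2$, also light. Written in base $D$, an amount contributed by these players reveals which monitors contribute. It also reveals whether no row, exactly one row (and which), or several rows contribute, and likewise for the columns.

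We can therefore apply Lemma~\ref{lem:imitate} with $F=8q$ and the functions
\begin{align*}
\text{row monitor:}&\quad 4q\,\bigl([\text{some row contributes}]-1/4\bigr),\\
\text{row } j:&\quad 4q\,\Bigl(1+\sum_l A_{jl}\,[\text{$l$ is the only contributing column}]-3\,[\text{the row monitor contributes}]\Bigr).
\end{align*}
The functions of the columns and of their monitor are symmetric, with $B$ in place of~$A$. All functions are set to $0$ on amounts that cannot occur.

Consider an $\eps$-equilibrium. If the row monitor were saturated, all rows would be inactive, and so would he. If he were inactive, all rows would be saturated, and so would he. So he randomizes, and some row contributes with probability in $[0.2,0.3]$. Hence no row is saturated, and exactly one row contributes with probability at least $0.14$. Let $x$ be the law of that row, conditionally on this event. Define $y$ in the same way for the columns.

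Let $x_j>0$, and let $j'$ be any row. Row $j$ is active and row $j'$ is not saturated, so the expected value of the function of $j'$ exceeds that of $j$ by at most $0.2$. This gives
\[
(Ay)_{j'}-(Ay)_j\le\frac{0.2}{4q\cdot0.14}<\frac1{2q}\enspace.
\]
The same holds for the columns. So $(x,y)$ has regret at most $1/(2q)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

One resource is enough to make mixed equilibria of contribution games hard to compute, when the players tolerate contention and have individual costs. Table~\ref{tab:summary} collects the results. In unit games, the attitude towards contention alone separates a polynomial-time problem from a \PPAD-complete one.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\pref$ & unit games & one-bundle games\\
 & (costs and $\eps$ in binary) & (all numbers in unary)\\
\midrule
$\ct$ & \PPAD-c (Th.~\ref{thm:unit}) & \PPAD-c (Th.~\ref{thm:bundle})\\
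$\ca$, $\pca$ & polynomial (Prop.~\ref{prop:averse}, \cite{Troquard}) & open\\
\bottomrule
\end{tabular}
\caption{Complexity of $\MNE^\pref$ with one resource.}\label{tab:summary}
\end{table}

\paragraph{Related work.}
RCGs and the three attitudes towards contention come from~\cite{Troquard}, which studies pure equilibria. The game behind Example~\ref{ex:cords} appears there.

The strategic analysis of discrete public goods with a common threshold goes back to Palfrey and Rosenthal~\cite{PR}. Kalandrakis~\cite{Kal} studies participation games with individual costs, and describes their equilibria as the stationary points of an optimization problem. Chen, Tao and Yu~\cite{CTY} consider one project with heterogeneous endowments and rewards. They show that it is NP-complete to decide whether the project succeeds in some equilibrium. Our results concern finding any equilibrium at all.

For public goods on directed networks, \PPAD-hardness is due to Papadimitriou and Peng~\cite{PP}, and was sharpened by Do Dinh and Hollender~\cite{DH}. Those results hold at constant accuracy, but each player benefits only from his neighbours. In our games every contribution counts for everybody.

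The closest results to Theorem~\ref{thm:unit} concern anonymous games. Chen, Durfee and Orfanou~\cite{CDO} proved hardness with seven actions at exponentially small accuracy, and Liu~\cite{Liu} proved it with two actions. In Liu's hard instances, all players but at most two have payoffs that are constant outside five counts. Corollary~\ref{cor:anon} strengthens this to a single count for every player, always with the same sign. This is what allows the game to be a public good game.

The idea of separating players by the scale of their probabilities is from~\cite{CDO}. Liu also reads products of the largest odds from the distribution of the count. His players then compare several such products within one payoff, which ours cannot do. Lemmas~\ref{lem:topup} and~\ref{lem:starter} take the place of these comparisons. The patron in Lemma~\ref{lem:imitate} keeps the probabilities of other players small, and a player with this role is used for discrete Tullock contests by Bichler, Ghosh and Sahitaj~\cite{BGS}. The heavy players can be seen as producing, inside the game, an uncertain threshold in the sense of Nitzan and Romano~\cite{NR}.

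\paragraph{Open problems and future work.}
The remote players of Section~\ref{sec:unit} have exponentially small costs. We do not know whether unit games remain hard when the costs are written in unary and only the accuracy is exponentially small. We also do not know whether unit games admit a fully polynomial approximation scheme. For one-bundle games, Theorem~\ref{thm:bundle} excludes such a scheme, unless all of \PPAD{} can be solved in polynomial time.

Both reductions use many different goals, and the case of a bounded number of them is open. So is the complexity of mixed equilibria for contention-averse players who own bundles of a single resource.

\end{document}
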